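\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}

\title{Tight Bounds for Randomized Shared-Memory Leader Election when Stalls Are Counted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of randomized leader election from read/write registers, against a strong adversary, when each of the $n$ processors is charged for its steps and for its memory stalls. No bound on contention or on the size or number of registers is assumed. In every algorithm, some processor can be made to pay $\Omega(\log n)$ with probability $1-n^{-\Omega(1)}$. Hence the tournament tree is optimal for the expected cost of the slowest processor. The expected cost of each individual processor can be smaller: we give a wait-free algorithm in which it is $O(\log n/\log\log n)$, and we prove that this is optimal. No algorithm from registers is optimal in both measures. For algorithms with write contention at most $\kappa$, our technique also shows that some processor must access $\log n/\log(\kappa+1)$ distinct registers when it runs alone.
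\end{abstract}

\section{Introduction}

In leader election, each of $n$ asynchronous processors returns \emph{win} or \emph{lose}. At most one may win, and the participants may not all lose. The standard wait-free solution from read/write registers is the randomized tournament tree of Afek, Gafni, Tromp and Vit\'anyi~\cite{AGTV}, in which a processor takes $O(\log n)$ expected steps against a strong adversary. Whether a leader can be elected faster than by a tournament is a long-standing question~\cite{AGV,AGN,AE26}.

Alistarh, Gelashvili and Nadiradze~\cite{AGN} approached this question through \emph{write contention}. Building on Yang and Anderson~\cite{YA94} and Attiya and Ellen~\cite{AtE}, they considered randomized algorithms in which at most $\kappa$ processors are ever poised to write to the same register. They proved that some processor then needs $\Omega(\log n/\log\kappa)$ steps when it runs alone. Without the restriction there is no such bound, since Lamport's splitter~\cite{Lam} lets a lone processor win in constantly many steps.

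The reason to restrict contention is that it takes time. Accesses to one register are served in turn, and a processor incurs a \emph{stall} for each access served ahead of its own~\cite{DHW}. It is therefore natural to allow any amount of contention and to charge for it. Can the tournament be beaten when the cost of a processor is its number of steps plus its number of stalls?

The bound of~\cite{AGN} leaves this open in two ways. Balancing $\kappa$ against $\log n/\log\kappa$ gives only $\Omega(\log n/\log\log n)$. Moreover, it gives only the existence of an expensive execution. A randomized algorithm may reach high contention with tiny probability, and then nothing follows about its expected cost.

This paper settles the question. The answer depends on which of the two usual notions of expected cost is meant.

Our main lower bound concerns the slowest processor. For every algorithm from registers, a strong adversary can make some processor pay $\Omega(\log n)$, with probability $1-n^{-\Omega(1)}$ (Theorem~\ref{thm:max} and Corollary~\ref{cor:max}). The tournament matches this, so the optimal value of $\E[\max_p\cost(p)]$ is $\Theta(\log n)$. The lower bound needs only a small part of the charges. It holds even if a processor pays once for each distinct register it accesses, and pays just $\log k$ for being the last of $k$ simultaneous writers.

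For an individual processor, the tournament can be beaten. We give a wait-free algorithm in which every processor has expected cost $O(\log n/\log\log n)$, even if the strong adversary singles it out (Theorem~\ref{thm:alg}). It uses $O(n)$ registers of $O(\log\log n)$ bits. We prove a matching lower bound, which holds even for algorithms with arbitrary single-location primitives, such as compare-and-swap (Theorem~\ref{thm:ind}). So the optimal value of $\max_p\E[\cost(p)]$ is $\Theta(\log n/\log\log n)$. With registers, the two optima are incompatible: individual cost $o(\log n)$ forces cost $\omega(\log n)$ on the slowest processor (Corollary~\ref{cor:tradeoff}).

We also answer two questions raised in~\cite{AGN}. The first asks whether multi-writer registers allow a sub-logarithmic algorithm. The matching algorithm of~\cite{AGN} solves only a weak variant of the problem, in which all processors may lose. Ours solves the full problem in the optimal $O(\log n/\log\kappa)$ expected steps per processor, for every $\kappa\ge2$ that is at most polylogarithmic in $n$. The second asks whether the lower bound extends to remote memory references (RMRs). It does, and for $2\le\kappa\le n$ it is tight for algorithms that may block (Theorem~\ref{thm:kraft}).

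All our lower bounds use one kind of schedule. The adversary runs the processors one after another. When a processor is about to write to an unwritten register, the adversary either \emph{parks} it there or \emph{releases} the register. In a release, the processors parked earlier perform their writes, and the running processor overwrites them. It thus suffers stalls while still seeing a solo execution, and can be stalled again at its next register. Making these choices at random gives short proofs of the RMR bound and of the individual bound. For the logarithmic bound, the adversary needs many attempts in the same memory, and it cannot undo the writes of those that fail. We control this damage with a potential function.

Our unrestricted lower bounds rely on charging for contention. They give no lower bound on steps alone when contention is unlimited and free.

\section{Related Work}

The tournament of~\cite{AGTV} places the two-processor algorithm of Tromp and Vit\'anyi~\cite{TV} in the tree of Peterson and Fischer~\cite{PF}. Against an oblivious adversary, and with stalls ignored, $O(\log\log n)$~\cite{AA} and $O(\log^* n)$~\cite{GW} expected steps suffice. Alistarh, Ellen and Fedorov~\cite{AEF} proved a solo step bound of $\Omega(\log n/(\log\log n+\log Q))$ when at most $Q$ different values can be pending at a register. Recently, Alistarh and Ellen~\cite{AE26} gave an obstruction-free algorithm, with write contention $n$, that has constant solo step complexity from every configuration. They record $O(\log n)$ as the best known expected step bound against a strong adversary, and note that all known step lower bounds restrict contention.

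Stalls were introduced by Dwork, Herlihy and Waarts~\cite{DHW}. Hendler and Shavit~\cite{HS} and Ellen, Hendler and Shavit~\cite{EHS} proved polynomial lower bounds, with stalls counted, for objects such as counters and queues. The tournament shows that no such bound holds for leader election. Bender et al.~\cite{BBF} study contention under a roughly synchronous stochastic scheduler; their lower bound depends on the space used.

Yang and Anderson~\cite{YA94} showed that, under write contention $\kappa$, some solo execution accesses $\Omega(\sqrt{\log_\kappa n})$ distinct remote variables. They obtained $\Omega(\log_\kappa n)$ under the stronger assumption that reads also have bounded contention. Theorem~\ref{thm:kraft} removes the square root without that assumption. With unrestricted contention, Golab, Hendler and Woelfel~\cite{GHW} elect a leader in $O(1)$ RMRs, by a blocking algorithm.

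We borrow several ideas. Hiding writes by overwriting them goes back to the covering arguments of Burns and Lynch~\cite{BL}. Fixing each processor's coins to give its cheapest solo execution is from~\cite{AGN}. Our potential function is modelled on the method of conditional expectations~\cite{AS}. Our algorithm starts from the tree of splitters~\cite{Lam,MA} in~\cite{AGN}, and backs each splitter with a tournament, as in fast-path mutual exclusion~\cite{YA95}. Its elimination rule, in which a processor announces itself before flipping a coin, is the PoisonPill rule of Alistarh, Gelashvili and Vladu~\cite{AGV}, used here with the opposite bias. Hendler and Woelfel~\cite{HW} earlier combined a wide tree with random choices to obtain sub-logarithmic RMR bounds for mutual exclusion.

\section{Model, Cost Measures, and Problem Statement}

Processors $1,\dots,n$ communicate through a countable set of atomic registers with fixed initial values. A \emph{step} is a read or a write of one register. When a processor is invoked, and after each of its steps, it computes locally and may flip coins with countably many outcomes. It then either returns or is \emph{poised} to take a specific step. We consider only coin outcomes of positive probability. An algorithm has \emph{write contention} at most $\kappa$ if no execution has more than $\kappa$ processors simultaneously poised to write to one register. Logarithms are to base $2$.

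A \emph{strong adversary} decides which processor is invoked or takes the next step. It sees the whole past, including all coin flips so far, but no future flips. It may use its own randomness, and it may stop scheduling any processor. A \emph{solo execution} is one in which a single processor runs from the initial configuration until it returns.

\begin{definition}
An algorithm solves \emph{weak leader election}~\cite{AGN} if at most one processor returns \emph{win} in every execution, and a processor that runs alone from the initial configuration returns \emph{win} with probability $1$. It solves \emph{leader election} if, in addition, some processor wins whenever at least one is invoked and all invoked processors return. It is \emph{wait-free} if, against every adversary, each processor takes finitely many steps with probability $1$.
\end{definition}

Our lower bounds hold for weak leader election, with no progress requirement in contended executions. The algorithms of Section~\ref{sec:upper} solve leader election and are wait-free.

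A processor $p$ incurs a \emph{stall} whenever another processor takes a step on the register that $p$ is poised to access. Let $\cost(p)$ be the number of its steps plus the number of its stalls. The \emph{individual cost} and the \emph{maximum cost} of an algorithm are the suprema, over strong adversaries, of
\[
\max_p \E[\cost(p)] \qquad\text{and}\qquad \E\bigl[\max_p \cost(p)\bigr].
\]

Some authors count only stalls caused by writes~\cite{EHS}. To cover both conventions, our lower bounds use a smaller charge. The \emph{multiplicity} of a write by $p$ is the largest $k$ such that it is the last of $k$ consecutive steps, all writes to the same register by distinct processors, with $p$ poised throughout. Such a write costs $p$ at least $k-1$ stalls under either convention. The \emph{light cost} of $p$ is the number of distinct registers it accesses, plus the sum of the logarithms of the multiplicities of its writes. Since $\log k\le k-1$ for integers $k\ge1$, the light cost is at most $\cost(p)$.

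Two of our theorems also allow \emph{arbitrary primitives}. This means that a step may apply any atomic read-modify-write operation to one register, and that every operation other than a read is called a write.

\section{Lower Bound for Solo Executions under Bounded Contention}

We first describe the schedules used in all three lower bounds. For a solo execution $e$, let $A(e)$ be the set of registers it accesses, and let $W(e)\subseteq A(e)$ be the set it writes.

The adversary conducts a sequence of \emph{trials}, each with a new processor. A register is \emph{dirty} once it has been written, and \emph{clean} before that. Each clean register $r$ has a set of processors \emph{parked} at it, initially empty, all poised to write to $r$. Let $k(r)$ be one more than their number. In its trial, a processor $p$ runs alone, subject to two rules.
\begin{enumerate}
\item If $p$ is poised to access a register that was dirty when the trial began, then $p$ is \emph{abandoned} and the trial ends.
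\item If $p$ is poised to write to a clean register $r$, the adversary makes a \emph{decision}. It may park $p$ at $r$, which ends the trial. Or it may \emph{release} $r$: the processors parked at $r$ perform their writes, then $p$ performs its write, and the trial continues.
\end{enumerate}
The trial also ends if $p$ returns, or if the adversary chooses to abandon it. After its trial a processor takes no steps, except for the one write of a parked processor.

\begin{lemma}\label{lem:trial}
In its trial, $p$ follows the solo execution $e$ determined by its coins. A release of $r$ gives $p$ a write of multiplicity at least $k(r)$. If $A(e)$ is clean when the trial begins, and the adversary neither parks nor chooses to abandon $p$, then $p$ wins.
\end{lemma}
\begin{proof}
Every register that $p$ accesses was clean when the trial began. It holds its initial value until it is released, and after the release it holds the value last written by $p$. So $p$ receives the same responses as in $e$. The other claims follow from the rules.
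\end{proof}

With arbitrary primitives, we change a release so that the parked processors do not move. The lemma then still holds, apart from the claim about multiplicity.

Our first result has the form of Kraft's inequality. For its second part, let each register be \emph{local} to at most one processor, its owner, and \emph{remote} to all the others.

\begin{theorem}\label{thm:kraft}
Consider a weak leader election algorithm, with arbitrary primitives, whose write contention is at most $\kappa$. For each processor $p$, fix any solo execution $e_p$. Let $a_p=|A(e_p)|$, and let $b_p$ be the number of registers in $A(e_p)$ that are remote to $p$. Then
\[
\sum_{p=1}^n(\kappa+1)^{-a_p}\le1
\qquad\text{and}\qquad
\sum_{p=1}^n(2\kappa+2)^{-b_p}\le2 .
\]
\end{theorem}
\begin{proof}
Fix the coins of each $p$ as in $e_p$. Give each register $r$ an independent threshold $K(r)$, uniform in $\{1,\dots,\kappa+1\}$. Run trials for processors $1,\dots,n$ in order, and at a decision release $r$ exactly when $k(r)=K(r)$. At that moment $k(r)$ processors are poised to write to $r$, so $k(r)\le\kappa$. Hence a register with threshold $\kappa+1$ is never released, and $k(r)\le\kappa+1$ at all times.

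Fix $p$ and the thresholds outside $A(e_p)$. Suppose first that all thresholds in $A(e_p)$ equal $\kappa+1$, and let $k^*(r)$ be the value of $k(r)$ after the first $p-1$ trials. Now reset $K(r)$ to $k^*(r)$ for each $r\in A(e_p)$. Every decision at such an $r$ in those trials was made with $k(r)<k^*(r)$, so it is still a decision to park. The first $p-1$ trials are therefore unchanged. The trial of $p$ starts with $A(e_p)$ clean, and each of its decisions is a release, so $p$ wins.

Thus at least one of the $(\kappa+1)^{a_p}$ assignments of thresholds to $A(e_p)$ makes $p$ win. So $p$ wins with probability at least $(\kappa+1)^{-a_p}$. These events are disjoint, which proves the first inequality.

For the second, mark each processor independently with probability $1/2$. Call $p$ \emph{eligible} if it is marked and no other owner of a register in $A(e_p)$ is marked. This has probability at least $2^{-1-b_p}$. Give trials only to eligible processors, and always release a register that is local to the running processor. If $p$ is eligible, then no other trial touches its local registers, and all decisions at its $b_p$ remote registers follow the thresholds. By the argument above, given any marks that make $p$ eligible, it wins with probability at least $(\kappa+1)^{-b_p}$. Summing over $p$ completes the proof.
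\end{proof}

As in~\cite{AGN}, choose each $e_p$ to minimize $a_p$, or $b_p$. It follows that some processor accesses at least $\log n/\log(\kappa+1)$ distinct registers in \emph{every} one of its solo executions. Likewise, some processor always accesses at least $\log(n/2)/\log(2\kappa+2)$ distinct remote registers. These are lower bounds on RMRs in the cache-coherent model (with initially empty caches) and in the distributed shared-memory model, respectively.

Both bounds are asymptotically tight for $2\le\kappa\le n$ if blocking is allowed. In either model, place an instance of the $O(1)$-RMR leader election algorithm of~\cite{GHW} at each node of a $\kappa$-ary tree, and let the winner of a node advance to its parent. At most $\kappa$ processors use each instance, and each processor incurs $O(\log n/\log\kappa)$ RMRs.

\section{Lower Bound for the Individual Cost}

From now on contention is unrestricted. We can no longer fix the coins, since the resulting executions may be very unlikely. Instead, we use an adversary under which each register is likely to stay clean.

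\begin{theorem}\label{thm:ind}
Let $n$ be sufficiently large, and let $L=\lfloor\log n/(8\log\log n)\rfloor$. For every weak leader election algorithm from registers, there are a processor $p$ and a strong adversary such that the light cost of $p$ exceeds $L$ with probability at least $1/3$. With arbitrary primitives, the same holds for $\cost(p)$. In both cases the individual cost is $\Omega(\log n/\log\log n)$.
\end{theorem}
\begin{proof}
Let $e_p$ be the random solo execution determined by the coins of $p$. If $\Pr[|A(e_p)|\le L]<1/2$ for some $p$, it suffices to run $p$ alone. So assume that this probability is at least $1/2$ for every $p$.

Let $\delta=1/(8L)$. Run trials for $1,\dots,n$ in order. At a decision with $k(r)=k$, release $r$ with probability $\delta/(k(k+1))$, using fresh randomness. Each register has at most one decision for each value of $k$. So the probability that a given register ever becomes dirty is at most $\sum_{k\ge1}\delta/(k(k+1))=\delta$.

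Let $F_p$ be the event that $|A(e_p)|\le L$ and that $A(e_p)$ is clean when the trial of $p$ begins. Since $e_p$ is independent of the earlier trials,
\[
\Pr[F_p]\ge\tfrac12(1-L\delta)=\tfrac7{16}.
\]
On $F_p$, let $\Pi_p$ be the value of $\prod_{r\in W(e_p)}k(r)$ when that trial begins. Condition on $e_p$ and on the earlier trials. If $F_p$ holds and $\Pi_p\le n^{1/4}$, then by Lemma~\ref{lem:trial}, $p$ wins with probability at least
\[
\prod_{r\in W(e_p)}\frac{\delta}{2k(r)^2}\ \ge\ (16L)^{-L}\,n^{-1/2}\ \ge\ n^{-3/4}.
\]
The last inequality uses $16L\le\log^2 n$. At most one processor wins, so
\[
\sum_{p=1}^n\Pr[F_p\text{ and }\Pi_p\le n^{1/4}]\le n^{3/4}.
\]
Hence, for some $p$, the event that $F_p$ holds and $\Pi_p>n^{1/4}$ has probability at least $7/16-n^{-1/4}\ge1/3$.

This event does not depend on the decisions in the trial of $p$. Change the adversary so that all those decisions are releases. On the event, the light cost of $p$ is at least $\log\Pi_p>\frac14\log n>L$.

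With arbitrary primitives, the same event implies that some $r\in W(e_p)$ has $k(r)>n^{1/(4L)}\ge\log^2 n$. Run $p$ until it is first poised to write to such a register, and then let the processors parked there take their steps. Then $p$ incurs more than $\log^2 n-1>L$ stalls.
\end{proof}

\section{Logarithmic Lower Bound for the Maximum Cost}

The previous proof loses a factor $\Theta(L)$ at each register, because it keeps a prescribed processor's registers clean with constant probability. To reach $\Omega(\log n)$ we may lose only a constant factor per register. A single trial is then unlikely to get far, and the adversary must be able to keep trying.

Let $\eps=1/40$. Let $\mu$ be the distribution of the solo execution of a uniformly random processor.

\begin{theorem}\label{thm:max}
Let $n$ be sufficiently large, and let $T$ be an integer with $1\le T\le\eps\log n$. Consider a weak leader election algorithm from registers such that
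\[
\Pr_{e\sim\mu}[\,|A(e)|\le T\,]\ge n^{-\eps}.
\]
There is a strong adversary under which, with probability at least $1-34n^{-\eps}$, some processor performs a set of at most $T$ writes whose multiplicities have product at least $n^{\eps}$.
\end{theorem}

We define the potential and the adversary, analyze one trial, and then prove the theorem. Set
\[
\gamma=n^{-2\eps},\qquad \beta=n^{5\eps},\qquad \lambda=n^{-17\eps},\qquad
N=\lceil 1/(\lambda\gamma)\rceil\le 2n^{19\eps}.
\]
The adversary runs at most $N$ trials, each with a uniformly random processor. We analyze the experiment in which the trials follow independent samples from $\mu$, so that a processor drawn twice is treated as a new copy with new coins. The dirty set and the numbers $k(r)$ are still well defined. The real adversary follows this experiment and gives up if it draws a processor twice, which has probability at most $N^2/(2n)\le2n^{-2\eps}$.

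\paragraph{The potential.}
Call a solo execution $e$ \emph{available} if $|A(e)|\le T$ and all of $A(e)$ is clean. Its weight is
\[
w(e)=\prod_{r\in A(e)}\frac{k(r)}{k(r)+1}
\]
if it is available, and $0$ otherwise. Define
\[
M=\E_{e\sim\mu}[w(e)],\qquad M(r)=\E_{e\sim\mu}\bigl[w(e)\,\mathbf 1\{r\in A(e)\}\bigr].
\]
We always have $M\le1$, and initially $M\ge2^{-T}n^{-\eps}\ge\gamma$. Only decisions change $M$. Releasing $r$ lowers it by $M(r)$. Parking at $r$ with $k(r)=k$ multiplies the weight of each execution that accesses $r$ by $(k+1)^2/(k(k+2))$. So it raises $M$ by $M(r)/(k(k+2))$.

Thus a release does much damage only where parking would give a large gain. The adversary will exploit this to make $M$ drift upward until it succeeds. As $M\le1$, the drift cannot last long.

\paragraph{The adversary.}
Consider one trial, with processor $p$ and solo execution $e$, and condition on all earlier trials. Let $G$ be the event that $e$ is available when the trial begins. At each point of the trial, let $y$ be the conditional probability of $G$, given the identity of $p$ and the coins it has flipped so far. A strong adversary knows $y$.

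The adversary abandons $p$ as soon as $y=0$. This includes the case in which $p$ is poised to access a register that was dirty at the start. It also keeps two numbers $P$ and $B$, both equal to $1$ at the start of the trial. At a decision at $r$, with $k=k(r)$ and $B'=2k(k+2)B$, it applies the first applicable rule:
\begin{enumerate}
\item[(a)] If $Pk\ge n^{\eps}$, release $r$ and stop the experiment with \emph{success}.
\item[(b)] If $M(r)\le\lambda B'y$, release $r$, and set $P\leftarrow Pk$ and $B\leftarrow B'$.
\item[(c)] Otherwise, park $p$ at $r$.
\end{enumerate}
Decisions are made only when $y>0$, and they concern distinct registers. So a trial has at most $T$ of them, and by Lemma~\ref{lem:trial} success gives the writes required by the theorem. Also, since $2k(k+2)\le6k^2$ and $P<n^\eps$, we always have
\[
B\le6^TP^2\le n^{3\eps}n^{2\eps}=\beta .
\]

Suppose that rule (b) is applied $t$ times in the trial. Let $B_0=1$. Let $y_i$ be the value of $y$ at the $i$th application, and $B_i$ the value of $B$ just after it. Let $y_*$ be the value of $y$ when the trial ends; if it ends by (a) or (c), this is the value at that decision. Define
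\[
Z=\lambda\Bigl(2B_ty_*-\sum_{i=1}^tB_iy_i\Bigr).
\]

\begin{lemma}\label{lem:one}
Condition on the earlier trials, and let $M^-$ and $M^+$ be the values of $M$ before and after the present trial.
\begin{enumerate}
\item[(i)] $|Z|\le2\lambda\beta$ and $\E[Z]\ge2\lambda M^-$.
\item[(ii)] If $p$ is parked or abandoned, then $M^+\ge M^-+Z$.
\item[(iii)] If $M^-\ge\gamma/2$ and the trial does not succeed, then $p$ is parked or abandoned.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $B_i\ge2B_{i-1}$, we have $B_i\le2(B_i-B_{i-1})$, and hence
\begin{equation}\label{eq:geom}
\sum_{i=1}^tB_i\le2B_t-2 .
\end{equation}
Together with $B_t\le\beta$, this gives $|Z|\le2\lambda\beta$.

Whether the $i$th application of (b) occurs at a given point, and the resulting value $B_i$, are determined by the identity of $p$ and its coins up to that point. By the definition of $y$,
\[
\E[\mathbf 1\{t\ge i\}\,B_iy_i]=\E[\mathbf 1\{t\ge i\}\,B_i\mathbf 1_G].
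\]
The trial ends with probability $1$, because $p$ follows a solo execution. The same reasoning at its end gives $\E[B_ty_*]=\E[B_t\mathbf 1_G]$. By~\eqref{eq:geom},
\[
\E[Z]=\lambda\,\E\Bigl[\mathbf 1_G\Bigl(2B_t-\sum_{i=1}^tB_i\Bigr)\Bigr]\ge2\lambda\Pr[G].
\]
Weights are at most $1$ and vanish on unavailable executions, so $\Pr[G]\ge M^-$. This proves (i).

The $i$th application of (b) lowers $M$ by at most $\lambda B_iy_i$. If $p$ is abandoned, then $y_*=0$, and (ii) follows. If $p$ is parked at $r$, then (b) did not apply, so parking raises $M$ by
\[
\frac{M(r)}{k(k+2)}>\frac{\lambda B'y_*}{k(k+2)}=2\lambda B_ty_* .
\]
Again (ii) follows.

For (iii), the only other possibility is that $p$ completes $e$ and wins, with every decision made by (b). Then, by~\eqref{eq:geom},
\[
M^+\ge\gamma/2-2\lambda\beta=\tfrac12n^{-2\eps}-2n^{-12\eps}>1/n .
\]
On the other hand, all of $W(e)$ is now dirty. Every solo execution $e'$ of a different processor accesses a register in $W(e)$, since otherwise $e$ followed by $e'$ would be an execution with two winners. So only executions of $p$ can have positive weight, and $M^+\le1/n$. This is a contradiction.
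\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $Z_j$ be the value of $Z$ in trial $j$, let $M_j$ be the potential after that trial, and let $\mathcal H_j$ be the history of the first $j$ trials. Put $Z_j=0$ if the experiment stopped before trial $j$. Then
\[
X_j=\sum_{i=1}^j\bigl(Z_i-\E[Z_i\mid\mathcal H_{i-1}]\bigr)
\]
is a martingale. By Lemma~\ref{lem:one}(i), $\E[X_N^2]\le N(2\lambda\beta)^2$. The Kolmogorov--Doob maximal inequality gives
\[
\Pr\Bigl[\max_{j\le N}|X_j|\ge\gamma/2\Bigr]
\le\frac{16N\lambda^2\beta^2}{\gamma^2}
\le32\,n^{(19-34+10+4)\eps}=32n^{-\eps}.
\]

Suppose that $|X_j|<\gamma/2$ for all $j\le N$, and that no trial succeeds. We show by induction that
\[
M_j\ge\gamma/2+j\lambda\gamma .
\]
This holds for $j=0$. If it holds below $j$, then each of the first $j$ trials starts with potential at least $\gamma/2$. By Lemma~\ref{lem:one}(iii), each of them ends with its processor parked or abandoned. Parts (ii) and (i) now give
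\[
M_j\ \ge\ \gamma+\sum_{i=1}^jZ_i\ \ge\ \gamma+X_j+\sum_{i=1}^j2\lambda M_{i-1}\ \ge\ \gamma/2+j\lambda\gamma .
\]
At $j=N$ we obtain $M_N>1$, which is impossible.

So the experiment succeeds with probability at least $1-32n^{-\eps}$. Allowing for a processor being drawn twice, the real adversary succeeds with probability at least $1-34n^{-\eps}$.
\end{proof}

\begin{corollary}\label{cor:max}
For sufficiently large $n$ and every weak leader election algorithm from registers, there is a strong adversary under which some processor has light cost at least $\eps\log n$, with probability at least $1-34n^{-\eps}$. In particular, the maximum cost is $\Omega(\log n)$.
\end{corollary}
\begin{proof}
Let $T=\lfloor\eps\log n\rfloor$. If the hypothesis of Theorem~\ref{thm:max} holds, apply the theorem. Otherwise, run a random processor alone. With probability more than $1-n^{-\eps}$, it accesses at least $T+1>\eps\log n$ registers.
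\end{proof}

\begin{corollary}\label{cor:tradeoff}
A weak leader election algorithm from registers with individual cost $o(\log n)$ has maximum cost $\omega(\log n)$. If its individual cost is $O(\log n/\log\log n)$, then its maximum cost is at least $(\log n)^{1+\Omega(1)}$.
\end{corollary}
\begin{proof}
Let $T\le\eps\log n$ be a positive integer that is at least twice the individual cost. By Markov's inequality, the hypothesis of Theorem~\ref{thm:max} holds. Pad the resulting multiplicities with ones, to obtain $T$ numbers with product at least $n^\eps$. By the inequality of arithmetic and geometric means, the processor incurs at least $T(n^{\eps/T}-1)$ stalls. This is $\omega(\log n)$ for $T=o(\log n)$, and $(\log n)^{1+\Omega(1)}$ for $T=\Theta(\log n/\log\log n)$.
\end{proof}

The restriction to registers is necessary in this section. In a $d$-ary tree of hardware test-and-set objects, a processor is stalled only at the object where it loses. With $d=\lceil\sqrt{\log n}\rceil$, every processor therefore has cost $O(\log n/\log\log n)$ in every execution.

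\section{Matching Upper Bounds for Leader Election}\label{sec:upper}

A \emph{duel} is an instance of the algorithm of Tromp and Vit\'anyi~\cite{TV}. It solves leader election for two processors, which enter through different ports. It is finite-state and uses $O(1)$ registers, and each participant takes $O(1)$ expected steps against a strong adversary. A \emph{tournament} with $m\ge2$ ports is a binary tree of duels of height $\lceil\log m\rceil$, in which the winner of a duel advances to its parent. It solves wait-free leader election for processors that use distinct ports~\cite{AGTV}. The following standard estimate matches Corollary~\ref{cor:max}.

\begin{lemma}\label{lem:tour}
Given any history up to its entry, a processor has expected cost $O(\log m)$ in a tournament with $m$ ports. The tournament with $n$ ports has maximum cost $O(\log n)$.
\end{lemma}
\begin{proof}
A duel has finitely many reachable configurations, and some schedule reaches each of them with positive probability. So there is a constant $c$ that bounds the expected number of remaining steps of either participant, from any of these configurations. By repeated use of Markov's inequality, a participant takes more than $2cj$ further steps with probability at most $2^{-j}$.

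Each stall in a duel is a step of the opponent. Hence there is a constant $\theta>0$ such that the cost $Y$ of a processor in a duel satisfies $\E[\exp(\theta Y)]\le2$, given any history up to its entry. Conditioning level by level, its cost $Y_p$ in the tournament satisfies $\E[\exp(\theta Y_p)]\le2^{\lceil\log m\rceil}\le2m$. Jensen's inequality gives $\E[Y_p]\le\theta^{-1}\ln(2m)$. For $m=n$, it gives
\[
\E[\max_pY_p]\le\theta^{-1}\ln\sum_p\E[\exp(\theta Y_p)]\le\theta^{-1}\ln(2n^2).\qedhere
\]
\end{proof}

We now match Theorem~\ref{thm:ind}.

\begin{theorem}\label{thm:alg}
For every integer $2\le d\le n$, there is a wait-free leader election algorithm with write contention at most $d$ and individual cost
\[
O\Bigl(\frac{\log n}{\log d}+d^3\Bigr).
\]
It uses $O(n)$ registers of $O(\log d)$ bits. For $d=\max\{2,\lfloor(\log n)^{1/4}\rfloor\}$, its individual cost is $O(\log n/\log\log n)$.
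\end{theorem}

The processors start at the leaves of a tree with arity at most $d$, height $h=\lceil\log_dn\rceil$, and $\lceil n/d^j\rceil$ nodes at level $j$. Each internal node runs the protocol of Figure~\ref{fig:node}, with one port per child. The winner of a node enters the parent through the port of that node. A processor returns \emph{lose} if it loses at any node, and \emph{win} if it wins at the root.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Shared at each node:} registers $S[1],\dots,S[d]$, initially \emph{empty}; registers $X$ and $D$, initially $0$; a tournament with $d$ ports; a final duel.

\smallskip
\textbf{Code for the processor entering through port $i$:}
\begin{enumerate}
\item $S[i]\leftarrow\mathit{active}$.
\item $X\leftarrow i$. If $D=1$, set $\mathit{fast}\leftarrow\mathrm{false}$. Otherwise $D\leftarrow1$, and then set $\mathit{fast}\leftarrow(X=i)$.
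\item With probability $\rho=1/d^2$, \emph{yield}: write $S[i]\leftarrow\mathit{passive}$, then read $S[j]$ for all $j\ne i$, and lose if any value read is $\mathit{active}$.
\item If $\mathit{fast}$ is false, enter the tournament through port $i$. A processor that loses the tournament loses the node.
\item Enter the final duel, through port $1$ if $\mathit{fast}$ is true and port $2$ otherwise. Its result is the result at the node.
\end{enumerate}
\end{minipage}}
\caption{The protocol at one node. Line 2 is Lamport's splitter, and $\mathit{fast}$ is a local variable. The coin of line 3 is flipped only after line 2 is complete.}
\label{fig:node}
\end{figure}

Without line 3, the adversary could delay a processor at every node and still let it win them all. With line 3, a processor that meets a rival risks elimination. It therefore meets rivals at few nodes in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
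\emph{Correctness.} Consider a node whose entrants use distinct ports. By the splitter property~\cite{Lam,MA}, at most one of them sets $\mathit{fast}$ to true. At most one wins the tournament. So each port of the final duel is used at most once, and the node has at most one winner. By induction from the leaves, entrants use distinct ports at every node, and at most one processor wins at the root. Each register is accessed by at most $d$ processors, which bounds the write contention. Each node has $O(d)$ registers, which gives the space bound.

Suppose that a node has at least one entrant, and that all its entrants finish it. If one of them does not yield, it passes line 3. If all of them yield, the last to write $\mathit{passive}$ reads no $\mathit{active}$ value, so it passes line 3. The tournament has a winner if anyone enters it. Hence someone enters the final duel, and the node has a winner. Now suppose that all invoked processors return, and take a highest node that was entered. It has a winner, so it must be the root.

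\emph{The number of contended nodes.} Fix an adversary and a processor $p$, and let $v_1,\dots,v_h$ be the nodes above its leaf. A \emph{rival} at $v_j$ is a processor that enters $v_j$ through a port other than the one on the path of $p$. Call $v_j$ \emph{contended} if $p$ completes line 2 there after some rival has performed line 1. Let $C$ be the number of contended nodes. We claim that
\begin{equation}\label{eq:cont}
\E[C]\le\rho h+1/\rho .
\end{equation}

Let $g_j$ be the first rival to perform line 1 at $v_j$, if there is one. Draw independent bits $\xi_1,\dots,\xi_h$ in advance, hidden from the adversary, each equal to $1$ with probability $\rho$. If $g_j$ reaches line 3 at $v_j$, let it yield exactly when $\xi_j=1$. The identity of $g_j$ is settled before this coin is flipped, so the distribution of the execution is unchanged.

The expected number of indices with $\xi_j=1$ is $\rho h$. Suppose that $v_j$ is contended and $\xi_j=0$. Then the entry of $g_j$ in $S$ is $\mathit{active}$ before $p$ reaches line 3, and it stays so forever, whether or not $g_j$ is scheduled again. If $p$ yields at $v_j$, it therefore enters no higher node. Given all the bits $\xi_i$ and the history before its flip, $p$ yields with probability $\rho$. So the number of contended nodes with $\xi_j=0$ exceeds $s$ with probability at most $(1-\rho)^s$, and its expectation is at most $1/\rho$. This proves~\eqref{eq:cont}.

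\emph{The cost of $p$.} Lines 1 and 2 take at most five steps per node. A stall in these lines is a step of a rival on $S[i]$, $X$ or $D$, where $i$ is the port of $p$. Each rival takes at most five such steps, all after its own line 1. So $p$ incurs at most $5d$ stalls in these lines. It incurs none unless the node is contended or $p$ never completes line 2 there, and the latter happens at no more than one node.

Line 3 costs nothing unless $p$ yields. In that case it takes $d$ steps. Each of the $d$ registers $S[j]$ is accessed at most $d+1$ times in all, so there are at most $d(d+1)$ stalls. The expected cost of line 3 is thus at most $\rho(d^2+2d)\le2$ per node.

At a node that is not contended, $p$ sets $\mathit{fast}$ to true if it completes line 2. So it enters at most $C$ of the tournaments of line 4. By Lemma~\ref{lem:tour}, each has conditional expected cost $O(\log d)$, and each final duel has conditional expected cost $O(1)$. Altogether, by~\eqref{eq:cont},
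\[
\E[\cost(p)]=O\bigl(h+d+d\,\E[C]\bigr)=O\bigl(h+h/d+d^3\bigr)=O(h+d^3).
\]
This is finite for every adversary, so the algorithm is wait-free.
\end{proof}

Fix a constant $c$, and let $2\le\kappa\le(\log n)^c$. Take $d$ to be the smaller of $\kappa$ and $\max\{2,\lfloor(\log n)^{1/4}\rfloor\}$. The algorithm then has write contention at most $\kappa$, and each processor takes $O(\log n/\log\kappa)$ expected steps. So in this range the lower bound of~\cite{AGN} is tight for wait-free leader election against a strong adversary.

\section{Conclusion}

When stalls are counted and the adversary is strong, randomized leader election from registers has maximum cost $\Theta(\log n)$ and individual cost $\Theta(\log n/\log\log n)$, and no algorithm attains both. Stronger single-location primitives improve the first bound but not the second.

Our upper bounds concern leader election. The usual conversion to linearizable test-and-set adds one register that every processor may write (see~\cite{AE26}). It preserves our bounds on steps, but not those on stalls.

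Corollary~\ref{cor:max} needs a charge of only $\log k$ for $k$ simultaneous writers. We leave open whether this charge can be dropped for wait-free algorithms, that is, whether a strong adversary can always force the slowest processor to take $\Omega(\log n)$ expected steps. A proof would have to handle processors that see one another, which never happens in our trials.

\end{document}
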